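# Worst-Case Limits of LTI System Identification from a Misspecified Finite Model Set without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner observes $m$ independent trajectories of a linear time-invariant (LTI) system, started at rest and driven by Gaussian inputs and noise. It must choose among $N+1$ candidate models, none of which need be correct. We ask how likely its choice is to be more than $\alpha$ times worse than the best candidate in Kullback–Leibler (KL) divergence, up to an additive constant. In the worst case over dimensions, horizons and possibly unstable systems, we determine this probability within a factor of 100 for all $N$, $m$ and $\alpha>1$. It matches the error probability of finding the smallest of $N+1$ normal variances from $m$ samples each, so an arbitrarily long trajectory can be worth a single sample. The optimal $\alpha$ at failure probability $\delta<1/6$ is therefore of order $(N/\delta)^{2/m}$. For fixed $m$ and $\delta\le1/20$, this order is unavoidable already for slightly unstable systems with $m+1$ states, even if the estimate may be any LTI model.

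## 1. Introduction

In fault detection and switched control, prior knowledge often takes the form of a list of approximate models. The natural goal is then to find the listed model whose data distribution is closest to the true one. Chatzikiriakos and Iannelli (2026) formulate this problem for LTI systems and bound the failure probability from both sides.

They leave three questions open. Their upper bound grows with the number of candidates, while their lower bound does not. The two bounds depend differently on the relative KL gap between candidates. Finally, their estimator needs a learning rate that shrinks as the system becomes unstable. We answer the worst-case versions of all three questions with one explicit formula.

**Related Works:** For a finite class that contains the true system, guarantees are given by Chatzikiriakos and Iannelli (2024), Muehlebach et al. (2025) and Chatzikiriakos et al. (2025). Instability is no obstacle in that setting. Under misspecification, the closest work is Chatzikiriakos and Iannelli (2026). On the instances built below, their lower bound tends to zero as the horizon grows, whereas ours does not.

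Trajectories of a system with a repeated explosive eigenvalue can collapse onto one direction, which makes least squares inconsistent (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). We turn this known effect into a bound for all algorithms. Tu et al. (2022) found a change of rate in well-specified regression when the number of trajectories becomes comparable to the dimension.

For selection among densities in total variation, the optimal approximation factor is 3 (Yatracos, 1985; Bousquet et al., 2019). Exponents of the form $2/m$ are familiar from embeddings into $\mathbb R^m$ (Matoušek, 1990), and Amsel et al. (2025) study selection from a finite matrix family using matrix–vector queries. The variance selection problem behind our formula is due to Bechhofer and Sobel (1954).

**Contribution:** For Gaussian inputs and noise and zero initial state, we prove the following.

1. On suitable unstable systems, every algorithm fails essentially as often as the optimal variance selection rule, however long the trajectories are (Theorem 5). The dimension in this construction grows with $N$.
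2. With only $m+1$ states, every LTI-valued estimator loses a factor of order $(N/\delta)^{2/m}/m$ on some unstable system, for $\delta\le1/20$ and long horizons (Theorem 6).
3. Exponential weighting with any learning rate matches the first bound within a factor of 100 (Theorem 7). This gives the exact worst-case error exponent per trajectory and the exact rate at which $N$ may grow with $m$ (Corollary 8).
4. The factor is no longer polynomial in $N$ if the candidates have the true input matrix and $m\ge n_x$. The same holds if the spectral radius is at most one and the horizon is at least of order $n_x\log(N/\delta)$ (Proposition 9).

**Notation:** We write $\rho(A)$ for the spectral radius, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The total variation norm of a signed measure is $\|\cdot\|_1$, and $e_i$ is the $i$-th unit vector. A sum without limits runs over all trajectories and over $t=0,\dots,T-1$.

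## 2. Problem Setting

The unknown system $\theta_*=[A_*\ B_*]$ evolves as
$$x(t+1)=A_*x(t)+B_*u(t)+w(t),\qquad x(0)=0, \tag{1}$$
with $x(t)\in\mathbb R^{n_x}$ and $u(t)\in\mathbb R^{n_u}$. Let $z(t)\in\mathbb R^{n_z}$ stack $x(t)$ and $u(t)$. The learner knows a class $\mathcal S=\{\theta_0,\dots,\theta_N\}$, $N\ge1$, which need not contain $\theta_*$.

**Assumption 1.** The data are $m$ independent trajectories, each consisting of $x(0),\dots,x(T)$ and $u(0),\dots,u(T-1)$, with $T\ge2$. The vectors $u(t)\sim\mathcal N(0,\Sigma_u)$, $\Sigma_u\succ0$, and $w(t)\sim\mathcal N(0,I)$ are all independent.

A known noise variance $\sigma_w^2$ reduces to this case by rescaling the state. For a model $\theta$ define
$$Q(\theta)=\tfrac12\sum\|(\theta_*-\theta)z(t)\|^2,\qquad K(\theta)=\mathbb E_{\theta_*}Q(\theta). \tag{2}$$
Then $K(\theta)=\mathrm{KL}(\mathbb P_{\theta_*}\Vert\mathbb P_\theta)$. Put $Q_i=Q(\theta_i)$, $K_i=K(\theta_i)$ and $K_{\min}=\min_iK_i$. The minimizers form the estimation target of Chatzikiriakos and Iannelli (2026).

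**Definition 2** (Minimax failure probability). For $\alpha>1$ let
$$\delta^*_{N,m}(\alpha)=\inf_{\beta\ge0}\ \inf_{\hat\theta}\ \sup\ \mathbb P_{\theta_*}\big[K(\hat\theta)>\alpha K_{\min}+\beta\big]. \tag{3}$$
The supremum is over $n_x,n_u,T,\Sigma_u,\mathcal S$ and $\theta_*$. The algorithm $\hat\theta$ knows everything except $\theta_*$, may randomize, and returns an element of $\mathcal S$.

**Remark 3.** Consider the distinguishability condition of Chatzikiriakos and Iannelli (2026, Definition 5), evaluated at $x(0)=0$ with the largest excitation constants and a common coefficient $c$. It says that every non-optimal candidate has $K_i\ge\alpha K_{\min}$, where $\alpha=1/(1-c)$. Call an instance *$(\alpha,\beta)$-separated* if every non-optimal candidate has $K_i>\alpha K_{\min}+\beta$. On such an instance, the event in (3) is exactly the event of missing the target.

## 3. Failure Probability Without Stability

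We first introduce a variance selection problem and a reduction that links it to (1). We then prove two lower bounds and a matching upper bound.

### 3.1 Long trajectories as single samples

Let $X_0,\dots,X_N$ be independent with law $\chi^2_m/m$ and distribution function $F$. Define
$$p_{N,m}(\alpha)=\mathbb P\Big[\alpha\min_{1\le j\le N}X_j\le X_0\Big]. \tag{4}$$
This is continuous in $\alpha$. To interpret it, draw $m$ samples from each of $N+1$ centered normal populations, one with variance $1$ and the others with variance $\alpha$. Then (4) is the probability that the smallest sum of squares belongs to a wrong population.

For the reduction, fix $\rho>1$ and $k\le n_x$, and take $n_u=n_x$ and $B_*=\Sigma_u=I$. A prime denotes the first $k$ rows of a vector or matrix. For $M\in\mathbb R^{n_x\times k}$, let $P_M$ be the law of the data when
$$A_*=A^\circ+\kappa\,[M\ \ 0],\qquad A^\circ=\mathrm{diag}(\rho I_k,0),\qquad\kappa=\rho^{-2T/3}. \tag{5}$$
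The block $x'$ has transition matrix $\rho I+\kappa M'$ and driving covariance $2I$. Hence, uniformly over $t\le T$ and bounded $M$,
$$\mathrm{Cov}\,x'(t)=v_t\big(I+O(\kappa T)\big),\qquad v_t=2\,\frac{\rho^{2t}-1}{\rho^2-1}. \tag{6}$$
The divergences below have the scale $c_T=\frac m2\kappa^2\sum_{t<T}v_t$, which is of order $\rho^{2T/3}$.

**Proposition 4.** Let $G\in\mathbb R^{k\times m}$ have independent standard normal entries. For each $T$ there is a randomized map, not depending on $M$, that turns $(G,MG)$ into data whose law $\bar P_M$ satisfies
$$\|\bar P_M-P_M\|_1\to0\quad\text{as }T\to\infty,\quad\text{for every }M.$$

**Proof.** Let $\hat G$ be the matrix whose $l$-th column is $x'(T)/\sqrt{v_T}$ from trajectory $l$. Under $P_0$ it has the law of $G$. With $r(t)=x(t+1)-A^\circ x(t)-u(t)$,
$$\frac{dP_M}{dP_0}=\exp\sum\Big(r(t)^\top\mu(t)-\tfrac12\|\mu(t)\|^2\Big),\qquad\mu(t)=\kappa Mx'(t).$$
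For $Y\in\mathbb R^{n_x\times m}$, let $\Lambda_Y$ be the same expression with $\mu(t)$ replaced, in trajectory $l$, by $\kappa\rho^{t-T}\sqrt{v_T}\,Ye_l$. Define the measure $\tilde P_M=\Lambda_{M\hat G}\,P_0$.

*Step 1: $\tilde P_M$ is close to $P_M$.* Under $P_M$ we have $r=\mu+w$. Therefore $d\tilde P_M/dP_M=e^q$, where
$$q=\sum\Big(w(t)^\top d(t)-\tfrac12\|d(t)\|^2\Big),\qquad d(t)=\kappa M\big(\rho^{t-T}x'(T)-x'(t)\big).$$
Telescoping gives
$$d(t)=\kappa M\sum_{s=t}^{T-1}\rho^{t-s-1}\big(u'(s)+w'(s)+\kappa M'x'(s)\big).$$
By (6), $x'(s)$ has $L^4$ norm $O(\rho^s)$. So $d(t)$ has $L^4$ norm $O(\kappa+\kappa^2T\rho^T)=O(T\rho^{-T/3})$, and $\mathbb Eq^2\to0$.

We can write $q=\zeta^\top\Xi\zeta$ with $\zeta$ standard normal and $\Xi$ symmetric. Since $\mathbb Eq^2=(\mathrm{tr}\,\Xi)^2+2\|\Xi\|_{\mathrm F}^2$, it follows that $\mathbb Ee^q=\det(I-2\Xi)^{-1/2}\to1$. Also $e^q\to1$ in probability. Scheffé's lemma yields
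$$\|\tilde P_M-P_M\|_1=\mathbb E|e^q-1|\to0.$$

*Step 2: the randomized map.* Given $(G,Y)$, draw the data from $P_0(\,\cdot\mid\hat G=G)$ reweighted by $\Lambda_Y/Z(G,Y)$. The normalizer $Z$ is positive and finite because $\log\Lambda_Y$ is affine in the Gaussian data.

By construction $\tilde P_M=Z(\hat G,M\hat G)\,\bar P_M$. Thus $\|\tilde P_M-\bar P_M\|_1=\mathbb E|Z(G,MG)-1|$, which is the distance between the $\hat G$-marginals of $\tilde P_M$ and $P_0$. This is at most $\|\tilde P_M-P_M\|_1$ plus the distance between the $\hat G$-marginals of $P_M$ and $P_0$. The first term tends to zero by Step 1, and the second by (6). ∎

Each trajectory therefore reveals one product of $M$ with a Gaussian vector. The estimation target, being an expectation, depends on all of $M$.

### 3.2 Failure probability lower bounds

The first bound uses one hypothesis class for all horizons.

**Theorem 5.** Fix $N,m\ge1$, $\alpha>1$, $\rho>1$ and $0<\xi<p_{N,m}(\alpha)$. There exist a dimension $n_x$, a class $\mathcal S$ and a horizon $T_0$ with the following property. For every $T\ge T_0$ and every algorithm with values in $\mathcal S$, there is a system with $\rho(A_*)=\rho$ and $B_*=\Sigma_u=I$ such that the instance is $(\alpha,\rho^{T/2})$-separated and
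$$\mathbb P_{\theta_*}\big[\hat\theta\text{ misses the target}\big]\ge p_{N,m}(\alpha)-\xi.$$

**Proof.** Choose $\alpha_1>\alpha$ with $p_{N,m}(\alpha_1)\ge p_{N,m}(\alpha)-\xi/4$. For $k\ge m$ and a gain $\omega$, both fixed below, set $n_x=k+N+1$ and
$$A_j=A^\circ+\omega\,e_1e_{k+1+j}^\top,\qquad B_j=I,\qquad j=0,\dots,N.$$

Draw the true system (5) at random as follows. The first $k$ rows of $M$ vanish, so $\rho(A_*)=\rho$. The remaining rows are $a_0^\top,\dots,a_N^\top$. Let $J$ be uniform on $\{0,\dots,N\}$. Given $J$, the rows are independent, with $a_J\sim\mathcal N(0,I/k)$ and $a_j\sim\mathcal N(0,\alpha_1I/k)$ for $j\ne J$.

*The target is $\theta_J$ with high probability.* We have
$$(A_*-A_j)x=\kappa Mx'-\omega\,e_1x_{k+1+j},$$
and the two terms are orthogonal. For $t\ge1$, the coordinate $x_{k+1+j}(t)$ has variance $\kappa^2\|a_j\|^2v_{t-1}+2$. Consequently
$$K_j/c_T\to\ell_j:=\|M\|_{\mathrm F}^2+\omega^2\rho^{-2}\|a_j\|^2 .$$
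By the law of large numbers we can choose $k$, and then $\omega$, so that with probability at least $1-\xi/4$ we have $\ell_j>\alpha\ell_J$ for all $j\neq J$. Moreover $\rho^{T/2}/c_T\to0$. For large $T$, the instance is therefore $(\alpha,\rho^{T/2})$-separated with unique target $\theta_J$, with probability at least $1-\xi/2$.

*The index $J$ is hard to find.* Suppose $(G,MG)$ is observed. This is equivalent to observing $G$ and the vectors
$$y_j=\sqrt k\,(G^\top G)^{-1/2}G^\top a_j\in\mathbb R^m.$$
Given $(G,J)$, these are independent, with $y_J\sim\mathcal N(0,I)$ and $y_j\sim\mathcal N(0,\alpha_1I)$ for $j\ne J$. The posterior probability of $J=j$ is proportional to $\exp(-(1-1/\alpha_1)\|y_j\|^2/2)$. The Bayes rule thus selects the shortest $y_j$, and its error probability is $p_{N,m}(\alpha_1)$.

By Proposition 4 and dominated convergence, $\mathbb E\|\bar P_M-P_M\|_1\le\xi/4$ for large $T$. Every algorithm run on the actual data then misses $\theta_J$ with probability at least $p_{N,m}(\alpha)-\xi/2$. Discarding the draws that are not separated with target $\theta_J$ costs at most another $\xi/2$. Some remaining draw has the claimed failure probability. ∎

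The second bound needs only $m+1$ states, whatever the size of the class. It also covers estimators that leave $\mathcal S$, such as least squares.

**Theorem 6.** Fix $N,m\ge1$, $n_x\ge m+1$, $\rho>1$ and $0<\delta\le1/20$, and suppose that
$$1\le\alpha\le\frac1{400\,m}\Big(\frac N{5\delta}\Big)^{2/m}.$$
For every sufficiently large $T$ there is a class $\mathcal S$, with all $B_i=I$, that has the following property. For every estimator with values in $\mathbb R^{n_x\times n_z}$, there is a system with $B_*=\Sigma_u=I$ and $\rho(A_*)\le\rho+\rho^{-2T/3}$ such that
$$\mathbb P_{\theta_*}\big[K(\hat\theta)>\alpha K_{\min}+\rho^{T/2}\big]>\delta .$$

**Proof.** Take $k=m+1$ and let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^k$. We use two elementary bounds, valid for a unit vector $a$, for $h\le1$ and for $r\le2$:
$$\sigma\{\nu:|\nu^\top a|<h\}\le h\sqrt m,\qquad\sigma\{b:\|b-a\|\le r\}\ge(r/\pi)^m. \tag{7}$$
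For $m=1$ the first probability is $\frac2\pi\arcsin h$. For $m\ge2$ the density of $\nu^\top a$ is at most $\sqrt{m/2\pi}$. The second bound follows from the integral formula for a spherical cap and $\sin(\lambda y)\ge\lambda\sin y$ for $\lambda\in[0,1]$, $y\in[0,\pi]$.

Put $h=1/(6\sqrt m)$ and $s=5\delta/N$. Let $r$ be the Euclidean radius of a cap of measure $s$. By (7) and the assumption on $\alpha$,
$$\alpha r^2\le\frac{\pi^2}{400m}<0.9\,h^2. \tag{8}$$

Given unit vectors $a_0,\dots,a_N$, let candidate $j$ be the system (5) with $M=e_1a_j^\top$. The true system has $M=e_1a^\top$, where $a$ has $\sigma$-density
$$\frac{f(a)}{(N+1)s},\qquad f(a)=\#\{j:\|a-a_j\|\le r\}.$$

*Estimating $a$ from $(G,MG)$.* Let $\nu$ be a unit vector orthogonal to the columns of $G$. Up to sign it has law $\sigma$. The reflection $a^\dagger=a-2(\nu^\top a)\nu$ preserves $\sigma$ and does not change the observation.

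If $|\nu^\top a|\ge h$, every point is at distance at least $h$ from $a$ or from $a^\dagger$. Pairing $a$ with $a^\dagger$ shows that every randomized rule $\hat a$ satisfies
$$\mathbb P\big[\|\hat a-a\|\ge h\big]\ge\frac{1}{2(N+1)s}\iint_{|\nu^\top a|\ge h}\min\{f(a),f(a^\dagger)\}\,\sigma(da)\,\sigma(d\nu). \tag{9}$$

Now draw the $a_j$ independently from $\sigma$. On the domain of integration, the caps of radius $r<h$ around $a$ and $a^\dagger$ are disjoint. Each contains exactly one $a_j$ with probability
$$(N+1)Ns^2(1-2s)^{N-1}\ge\tfrac12(N+1)Ns^2,$$
because $Ns\le1/4$. By (7), the domain has measure at least $5/6$. The right side of (9) therefore has mean at least $5Ns/24=25\delta/24$. Fix distinct $a_0,\dots,a_N$ for which it is at least this large.

*Back to the trajectories.* Given $\hat\theta=[\hat A\ \hat B]$, let $\hat a$ consist of the first $k$ entries of the first row of $(\hat A-A^\circ)/\kappa$. By Proposition 4, dominated convergence and (9), every estimator has $\mathbb P[\|\hat a-a\|\ge h]>\delta$ once $T$ is large. Hence this holds for some fixed $a$ with $f(a)\ge1$.

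The block $x'(t)$ is independent of the other entries of $z(t)$. So (6) gives, uniformly in $a$ and $\hat\theta$,
$$K(\hat\theta)\ge(1-o(1))\,c_T\|\hat a-a\|^2,\qquad K_{\min}\le(1+o(1))\,c_Tr^2 .$$
The claim follows from (8) and $\rho^{T/2}=o(c_T)$. ∎

### 3.3 Failure probability upper bound

We analyze the estimator used by Chatzikiriakos and Iannelli (2026). It draws $\hat\theta$ according to
$$\mathbb P[\hat\theta=\theta_i\mid\text{data}]\propto e^{-\eta\varepsilon_i},\qquad\varepsilon_i=\sum\|x(t+1)-\theta_iz(t)\|^2. \tag{10}$$
We allow any $\eta\in(0,\infty]$, where $\eta=\infty$ means maximum likelihood.

**Theorem 7.** Let $\alpha\ge1$ and $\tau,\gamma\in(0,1)$, and put $b=\big(\frac2\tau+\frac1{2\eta}\big)\log\frac{3N}\gamma$. Under Assumption 1, for every $\theta_*$ and $\mathcal S$, the estimator (10) satisfies
$$\mathbb P_{\theta_*}\Big[K(\hat\theta)>\alpha\,\frac{(1+\tau)K_{\min}+b}{1-\tau}\Big]\le100\,p_{N,m}(\alpha)+\gamma .$$

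**Proof.** Relabel so that $K_0=K_{\min}$, and put $\ell=\log(3N/\gamma)$. With $S_i=\sum w(t)^\top(\theta_*-\theta_i)z(t)$ we have
$$\tfrac12\varepsilon_i=\tfrac12\sum\|w(t)\|^2+S_i+Q_i .$$
Successive conditioning gives $\mathbb E\exp(\pm\tau S_i-\tau^2Q_i)=1$. By Markov's inequality, each of the $N+1$ bounds
$$S_0\le\tau Q_0+\ell/\tau,\qquad -S_i\le\tau Q_i+\ell/\tau\quad(i\ge1)$$
fails with probability at most $e^{-\ell}$. By (10), an index with $\varepsilon_i>\varepsilon_0+\ell/\eta$ is drawn with probability at most $Ne^{-\ell}$. Thus, with probability at least $1-\gamma$,
$$Q(\hat\theta)\le Y:=\frac{(1+\tau)Q_0+b}{1-\tau}. \tag{11}$$
If (11) holds and $K(\hat\theta)>\alpha\mathbb EY$, then some $i\ge1$ has $\mathbb EQ_i>\alpha\mathbb EY$ and $Q_i\le Y$. Proposition 11 in the appendix bounds the probability of this event by $100\,p_{N,m}(\alpha)$. ∎

The term $b$ depends neither on the system nor on its dimension or horizon. No upper limit on $\eta$ is needed.

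## 4. Discussion of the results

### 4.1 Dependence on the class size and the KL gap.

**Corollary 8.** For all $N,m\ge1$ and $\alpha>1$,
$$p_{N,m}(\alpha)\le\delta^*_{N,m}(\alpha)\le100\,p_{N,m}(\alpha). \tag{12}$$
The same bounds hold if the supremum in (3) is restricted to $(\alpha,\beta)$-separated instances. With $c=1-1/\alpha$, they have the following consequences.

(a) For $0<\delta<1/6$, the optimal factor $\alpha^*=\inf\{\alpha>1:\delta^*_{N,m}(\alpha)\le\delta\}$ satisfies
$$\Big(\frac N{6\delta}\Big)^{2/m}\le\alpha^*\le4\Big(\frac{100N}\delta\Big)^{2/m}.$$

(b) For fixed $N$,
$$\lim_{m\to\infty}-\frac1m\log\delta^*_{N,m}(\alpha)=\log\frac{2-c}{2\sqrt{1-c}} .$$

(c) Let $N=\lceil e^{Rm}\rceil$ with $R>0$, and put $R_c=\frac12\big(\log\frac1{1-c}-c\big)$. As $m\to\infty$, $\delta^*_{N,m}(\alpha)$ tends to $0$ if $R<R_c$ and to $1$ if $R>R_c$.

**Proof.** The lower bound in (12) follows from Theorem 5, since $\rho^{T/2}$ eventually exceeds any $\beta$. The instances there are separated. For the upper bound, apply Theorem 7 with $\alpha(1-\tau)/(1+\tau)$ in place of $\alpha$, and let $\tau,\gamma\to0$.

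For independent standard normal $g_0,g_1$,
$$\min_{0\le\lambda<1/2}\mathbb Ee^{\lambda(g_0^2-\alpha g_1^2)}=\min_{0\le\lambda<1/2}\big((1-2\lambda)(1+2\alpha\lambda)\big)^{-1/2}=\frac{2\sqrt\alpha}{1+\alpha}.$$
Since $p_{1,m}\le p_{N,m}\le Np_{1,m}$, Cramér's theorem gives (b). Chernoff's bound gives the right side of
$$\tfrac16\min\{1,N\alpha^{-m/2}\}\le p_{N,m}(\alpha)\le N(4/\alpha)^{m/2}. \tag{13}$$
For the left side, let $\mu$ be the median of $F$. The function $F(y)/y^{m/2}$ decreases, so $F(\mu/\alpha)\ge\alpha^{-m/2}/2$. Restricting (4) to $X_0\ge\mu$ gives $p_{N,m}(\alpha)\ge\frac12\big(1-\exp(-N\alpha^{-m/2}/2)\big)$, and concavity finishes the bound. Claim (a) follows from (12) and (13).

For (c), Cramér's theorem gives $-\frac1m\log F(y)\to I(y)=\frac12(y-1-\log y)$ for $y\in(0,1)$. Note that $I(1/\alpha)=R_c$ and that $X_0\to1$ in probability.

If $R<R_c$, choose $y\in(1,\alpha)$ with $I(y/\alpha)>R$. Then $p_{N,m}(\alpha)\le\mathbb P[X_0>y]+NF(y/\alpha)\to0$. If $R>R_c$, choose $y<1$ with $I(y/\alpha)<R$. Then $1-p_{N,m}(\alpha)\le\mathbb P[X_0<y]+e^{-NF(y/\alpha)}\to0$. ∎

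For fixed $m$, the minimax failure probability is thus of order $\min\{1,N(1-c)^{m/2}\}$. In this worst-case sense, the dependence on the class size that Chatzikiriakos and Iannelli (2026) suspected to be necessary is indeed necessary, and it is linear.

### 4.2 When the polynomial loss disappears.

Theorem 6 uses fewer trajectories than states, and a spectral radius above one. Both features are needed.

**Proposition 9.** Let $\delta\in(0,1)$ and $b=(4+\frac1{2\eta})\log\frac{9N}\delta$. With probability at least $1-\delta$, the estimator (10) satisfies
$$K(\hat\theta)\le L\,\big(12\log(30/\delta)\,K_{\min}+2b\big)$$
in each of the following cases.

(a) All $B_i=B_*$, $m\ge n_x$ and $L=200\,n_x^6/\delta^2$. For arbitrary $B_i$, the same holds with $n_z$ in place of $n_x$.

(b) $\rho(A_*)\le1$, $T>2qJ$ and $L=100(8qJ)^{2q}$, where $q=n_x+1$ and $J=\lceil\log_2(3(N+1)/\delta)\rceil$.

**Proof.** Let $K_0=K_{\min}$. By (11) with $\tau=1/2$, we have $Q(\hat\theta)\le3Q_0+2b$ except with probability $\delta/3$. Proposition 10 and $\mathbb Ee^{X_0/4}\le\sqrt2$ give $Q_0\le4\log(30/\delta)K_0$ except with probability $\delta/3$. It remains to show that $Q_i\ge K_i/L$ for all $i$, except with probability $\delta/3$. We use the Chernoff bound $\mathbb P[\chi_d^2/d\le y]\le(ey)^{d/2}$.

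(a) Write $n=n_x$, $\Gamma_t=\mathrm{Cov}\,x(t)$ and $\Gamma=\sum_{t<T}\Gamma_t$. The $m$ states at time $t$ form a matrix $\Gamma_t^{1/2}G_t$, where $G_t\in\mathbb R^{n\times m}$ is standard normal. Put $s=2/L$, and call $t$ bad if $\lambda_{\min}(G_tG_t^\top)<ms$.

If $t$ is bad, some diagonal entry of $(G_tG_t^\top)^{-1}$ exceeds $1/(nms)$. The reciprocals of these entries are $\chi^2_{m-n+1}$, and $m\le n(m-n+1)$. So $t$ is bad with probability at most $n^2\sqrt{es}$.

By Markov's inequality, $\sum_{t\text{ bad}}\mathrm{tr}(\Gamma^{-1}\Gamma_t)\le1/2$ except with probability $2n^3\sqrt{es}\le\delta/3$. On that event
$$\sum x(t)x(t)^\top\succeq ms\sum_{t\text{ not bad}}\Gamma_t\succeq\frac{m\Gamma}{L},$$
which gives $Q_i\ge K_i/L$ for all $i$. For arbitrary $B_i$, replace $x$ by $z$.

(b) We combine blocking (Simchowitz et al., 2018) with a Cayley–Hamilton argument, a device also used for marginally stable systems by Ghai et al. (2020). The process $z$ has transition matrix $\Phi=\left[\begin{smallmatrix}A_*&B_*\\0&0\end{smallmatrix}\right]$ and innovation covariance $\Omega=\mathrm{diag}(I,\Sigma_u)$. Fix $i$ and put
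$$h_s=\|(\theta_*-\theta_i)\Phi^s\Omega^{1/2}\|_{\mathrm F}^2,\qquad d=\Big\lfloor\frac{T-1}{2qJ}\Big\rfloor,\qquad H=\sum_{s<qd}h_s .$$

The matrix $\Phi^d$ is annihilated by the polynomial $\lambda\det(\lambda I-A_*^d)$, whose $q$ roots lie in the closed unit disc. By Newton interpolation at these roots, the remainder of $\lambda^j$ modulo this polynomial has coefficients of total modulus at most $\sum_{l<q}2^l\binom jl\le(1+2j)^{n_x}$. Hence
$$h_{s+jd}\le(1+2j)^{2n_x}\sum_{l<q}h_{s+ld}.$$
Since $T\le4qJd$,
$$K_i\le\frac m2\,T\sum_{s<T}h_s\le(8qJ)^{2q}\cdot\frac m2\,qdH .$$

Assume $K_i>0$, as otherwise there is nothing to prove. Take $J$ consecutive blocks of length $2qd$ in $\{1,\dots,T-1\}$, and consider the contribution of one block to $Q_i$. If $z$ were zero just before the block, this contribution would have mean at least $\frac m2qdH\ge100K_i/L$.

Conditioning on the actual past only adds a shift. By Anderson (1955), shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. With Proposition 10, the conditional probability that the block contributes less than $K_i/L$ is at most $eF(1/100)<1/2$. Therefore $\mathbb P[Q_i<K_i/L]\le2^{-J}$, and a union bound over $i$ completes the proof. ∎

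Fix $n_x$, $m$ and $\delta\le1/20$, and suppose the candidates have the true input matrix. The worst-case factor then grows as $N^{2/m}$ when $m<n_x$, and stays bounded in $N$ once $m\ge n_x$.

### 4.3 Scope of the lower bounds.

The hard systems depend on $T$ and have, or are very close to having, a repeated unstable eigenvalue. Our results rule out uniform guarantees. They do not rule out consistency for a fixed system, and they do not cover feedback experiments. We do not claim that the constant in (12), the factor $1/m$ in Theorem 6 or the exponents in Proposition 9 are optimal.

Since Theorem 6 allows any LTI estimate, adding candidates during identification does not avoid the loss relative to the original class. The loss comes from asking for a single LTI model. The uniform mixture of the candidates' data distributions has divergence at most $K_{\min}+\log(N+1)$ without using any data.

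## 5. Numerical evaluation

The bounds can be evaluated without simulation. For two trajectories the $X_j$ are exponential, so
$$p_{N,2}(\alpha)=\frac N{N+\alpha}.$$
Suppose each of $100$ wrong candidates is $100$ times worse than the best one, so that $c=0.99$. By Theorem 5, no algorithm can guarantee success with probability above $1/2$, even for very long trajectories.

For one trajectory and one wrong candidate, $p_{1,1}(\alpha)=\frac2\pi\arctan\alpha^{-1/2}$. At $\alpha=100$ this is still about $0.063$.

If the wrong candidates are twice as bad as the best one, then $R_c\approx0.0966$. By Corollary 8(c), the number of trajectories needed for large $N$ is about $10.4\log N$.

## 6. Conclusion

Without a stability assumption, the worst-case difficulty of selecting a misspecified LTI model is set by the number of trajectories, and longer trajectories do not reduce it. For Gaussian excitation, the minimax failure probability is within a factor of 100 of that of normal variance selection, and exponential weighting attains this bound without tuning. From one trajectory, the optimal approximation factor is of order $N^2/\delta^2$ for $\delta\le1/20$, already with two states. The sharp factor for marginally stable systems remains open.

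## Appendix A. Supplementary Results

Each trajectory is a linear function of a standard normal vector. Hence $Q_i=\sum_{l=1}^m\zeta_l^\top\Xi_i\zeta_l$, with $\Xi_i\succeq0$ and independent standard normal $\zeta_l$. Let $X\sim\chi_m^2/m$ and $\bar F=1-F$.

The next proof passes from convex order to tail bounds by a known argument, usually credited to Kemperman (see Bentkus, 2004). Székely and Bakirov (2003) give sharp extremal tails for a single quadratic form.

**Proposition 10.** Let $Y=aQ_i+b$ with $a,b\ge0$ and $\mathbb EY=1$. For all $y>0$,
$$\mathbb P[Y\le y]\le eF(y),\qquad\mathbb P[Y\ge y]\le7\bar F(y).$$

**Proof.** Diagonalizing $\Xi_i$ writes $Y$ as a convex combination of the constant $1$ and copies of $X$. By Jensen's inequality, $\mathbb E\phi(Y)\le\mathbb E\phi(X)$ for every convex $\phi$.

The function $F$ is log-concave, because its density is log-concave for $m\ge2$ and decreasing for $m=1$. With $\lambda=F'(y)/F(y)$ we therefore have $F(v)\le F(y)e^{\lambda(v-y)}$ for all $v$. Taking $\phi(v)=(1+\lambda(y-v))_+$ gives
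$$\mathbb P[Y\le y]\le\mathbb E\phi(X)=\lambda\int_{-\infty}^{y+1/\lambda}F(v)\,dv\le eF(y).$$
For $m\ge2$, $\bar F$ is also log-concave, and the mirrored argument gives $\mathbb P[Y\ge y]\le e\bar F(y)$.

Now let $m=1$. Since $\bar F(1)>0.3$, the second claim is trivial for $y\le1$. The density is proportional to $v^{-1/2}e^{-v/2}$, so $\bar F(v+s)\le e^{-s/2}\bar F(v)$ for $v,s\ge0$. The density is also log-convex, hence so is $\bar F$ on $[0,\infty)$. This gives $\bar F(y)\ge\bar F(y-1)\bar F(1)$ for $y>1$. Thus
$$\mathbb P[Y\ge y]\le\mathbb E(X-y+1)_+\le2\bar F(y-1)\le7\bar F(y).\qquad∎$$

We next use the Gaussian correlation inequality (Royen, 2014). It states that $\mu(C_1\cap C_2)\ge\mu(C_1)\mu(C_2)$ for every centered Gaussian measure $\mu$ on $\mathbb R^d$ and all convex sets $C_1,C_2$ that are symmetric about the origin.

**Proposition 11.** Let $Y=aQ_0+b$ with $a\ge0$ and $b>0$. For $\alpha\ge1$ let $\mathcal I=\{i\ge1:\mathbb EQ_i>\alpha\mathbb EY\}$. Then
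$$\mathbb P\big[Q_i\le Y\text{ for some }i\in\mathcal I\big]\le100\,p_{N,m}(\alpha).$$

**Proof.** Rescale $Y$ and all $Q_i$ so that $\mathbb EY=1$. The sets $\{Q_i\le s\}$ and $\{Y<y\}$ are convex and symmetric in $(\zeta_1,\dots,\zeta_m)$. For $i\in\mathcal I$, the correlation inequality and Proposition 10 give
$$\mathbb P[Q_i\le s,\ Y\ge y]\le\mathbb P[Q_i\le s]\,\mathbb P[Y\ge y]\le7e\,F(s/\alpha)\,\bar F(y). \tag{A.1}$$

For $j\ge1$ define $y_j$ by $NF(y_j/\alpha)=2^{-j}$, so that $y_j\downarrow0$. Since $Y>0$, the event in the statement implies that either $Y\ge y_1$, or $Y\ge y_{j+1}$ and $Q_i\le y_j$ for some $j\ge1$ and $i\in\mathcal I$. By Proposition 10 and (A.1), its probability is at most
$$7\bar F(y_1)+7e\sum_{j\ge1}2^{-j}\bar F(y_{j+1})\le14e\sum_{j\ge1}2^{-j}\bar F(y_j).$$

Put $U=NF(X_0/\alpha)$. Then $\bar F(y_j)=\mathbb P[U\ge2^{-j}]$, so the last sum is at most $\mathbb E\min\{1,2U\}$. On the other hand,
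$$p_{N,m}(\alpha)=\mathbb E\big[1-(1-U/N)^N\big]\ge\mathbb E\big[1-e^{-U}\big]\ge(1-e^{-1/2})\,\mathbb E\min\{1,2U\}.$$
The claim follows from $14e/(1-e^{-1/2})<100$. ∎
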